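# A semismooth Newton method with convergent iterates for nonlinear $P_*(\kappa)$ and related complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We modify the semismooth Newton algorithm of De Luca, Facchinei and Kanzow for the nonlinear complementarity problem. The new algorithm solves at most two linear systems per iteration and retains every conclusion of their convergence theorem. In addition, its whole sequence of iterates converges to a solution, from any starting point, if a solution exists and $\|(F'(x)+D)^{-1}\|\le K/\varepsilon$ for all $x$, all $\varepsilon\in(0,1]$ and all diagonal $D\ge\varepsilon I$. This covers every solvable problem whose Jacobians are $P_*(\kappa)$-matrices with a common $\kappa$, even if the solution set is unbounded and nonconvex. If $F'$ is also locally Lipschitzian, the residual after $k$ iterations is $O(\sqrt{\log\log k/k})$, and $O(\log\log k/k)$ in the $P_*(\kappa)$ case. For $P_0$-functions with a nonempty bounded solution set, the bound is needed only near that set. There its exponent is sharp: with $K/\varepsilon^{1+\nu}$, $\nu>0$, no deterministic method based on values of $F$ and $F'$ combines convergent iterates with a polynomial residual rate whose exponent is independent of the dimension.

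*Keywords:* Nonlinear complementarity problem; Semismoothness; $P_*(\kappa)$-matrix; Proximal regularization; Convergence of the iterates

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem NCP($F$) asks for a point of the set
$$S:=\{x\in\mathbb R^n:\ x\ge0,\ F(x)\ge0,\ x^{\mathrm T}F(x)=0\}.$$

De Luca, Facchinei and Kanzow [3] write this problem as a semismooth system $\Phi(x)=0$ and apply Newton's method with a linesearch on $\Psi=\frac12\|\Phi\|^2$. Their main result [3, Theorem 11] has three parts:

(a) accumulation points of the iterates are stationary for $\Psi$;

(b) the iterates converge if one accumulation point is an isolated solution;

(c) the convergence is superlinear or quadratic if that solution is BD-regular and $F$ is smooth enough.

The theorem does not provide an accumulation point, and it gives no convergence when solutions are not isolated. Convergence to a solution from every starting point is obtained in [3] only for uniform $P$-functions.

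Later work has narrowed this gap in two ways. For $P_0$-functions with $S$ nonempty and bounded, regularization methods produce bounded sequences whose accumulation points are solutions [4,16,18,21,23]. For monotone $F$ with $S\neq\emptyset$, the Newton-type method of Solodov and Svaiter [20] produces a convergent sequence. Their argument, like that for projection methods under pseudomonotonicity [5], rests on the decrease of the distance to a solution.

For the standard nonmonotone classes of complementarity theory less is known, unless one adds an error bound or algebraic structure. Sznajder and Gowda [22] study the convergence of the exact Tikhonov trajectory for polynomial $P_0$-functions. The closest result to ours is due to Zhao and Li [24]. For $P_*(\kappa)$ problems, their homotopy trajectory is bounded exactly when $S\ne\emptyset$, and they prove that it converges if $F$ is monotone or $S$ has a least element.

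Global rates are also limited in scope. Interior-point methods have polynomial bounds for linear $P_*(\kappa)$ problems [11,12], and so does a smoothing Newton method for symmetric cone programs [2]. The interior-point bounds for nonlinear $P_*(\kappa)$ problems in [8] need a strictly feasible point and a condition of scaled Lipschitz type. For monotone and comonotone Lipschitzian problems, a residual of order $1/k$ is available [1], and in the monotone case there are second-order complexity bounds for methods with harder subproblems [13].

Here we add to the algorithm of [3] an auxiliary sequence of regularized Newton steps. Properties (a)–(c) are preserved. The iterates now converge to a solution whenever $S\neq\emptyset$ and the Jacobians satisfy a uniform resolvent bound, which holds in particular for $P_*(\kappa)$ problems. With a locally Lipschitzian Jacobian we also obtain residual rates. The algorithm does not use $\kappa$ or any other constant of the problem. To our knowledge, neither the convergence nor the rate was previously known for general solvable nonlinear $P_*(\kappa)$ problems. Finally, we show that the exponent in the local version of the resolvent bound cannot be raised without losing, in high dimension, either convergence or the rate.

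Regularization and smoothing of $\Phi$ are taken from [4,10,16,21], and moving proximal centres were used for $P_0$ problems in [23]. The main new device is to keep the centres on a stack and to withdraw a centre when a later computation shows that it was badly placed. Its analysis is modelled on the finite injury arguments of computability theory [19].

Section 2 gathers background material and Section 3 states the algorithm and the main theorem. Section 4 discusses the assumption on the Jacobians, Section 5 contains the technical estimates, and Section 6 proves the theorem. Section 7 proves sharpness, and Section 8 concludes.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $B(x,R)$ for the closed ball with centre $x$ and radius $R$. For a diagonal matrix, $D\ge\varepsilon I$ means $D_{ii}\ge\varepsilon$ for all $i$.

## 2. Background material

### 2.1. Basic definitions

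**Definition 1.** A matrix $M$ is a *$P_0$-matrix* if it has no negative principal minor. It is a *$P_*(\kappa)$-matrix* [11], where $\kappa\ge0$, if
$$z^{\mathrm T}Mz\ge-4\kappa\sum_i\max\{z_i(Mz)_i,0\}\qquad\text{for all }z\in\mathbb R^n.$$
The map $F$ is a *$P_0$-function* if any $x\neq y$ admit an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$.

A continuously differentiable $F$ is a $P_0$-function if and only if all its Jacobians are $P_0$-matrices [14].

**Definition 2.** For a square matrix $M$ let
$$K(M):=\sup\{\varepsilon\|(M+D)^{-1}\|:\ 0<\varepsilon\le1,\ D\text{ diagonal},\ D\ge\varepsilon I\},$$
with $K(M):=\infty$ if one of the matrices $M+D$ is singular.

The expansion $\det(M+D)=\sum_J\det M_{J,J}\prod_{i\notin J}D_{ii}$ shows that $M+D$ is nonsingular for all positive diagonal $D$ exactly when $M$ is a $P_0$-matrix. In particular, $K(M)<\infty$ implies that $M$ is a $P_0$-matrix.

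### 2.2. Reformulations of NCP($F$)

For $\mu\ge0$ let
$$\phi_\mu(a,b):=\sqrt{a^2+b^2+\mu^2}-a-b.$$
The function $\phi_0$ is due to Fischer [6] and its smoothing to Kanzow [10]. For $\varepsilon\ge0$ and a *centre* $c\in\mathbb R^n$ define
$$\Phi(x)_i:=\phi_0(x_i,F_i(x)),\qquad \Phi_{\varepsilon,c,\mu}(x)_i:=\phi_\mu\big(x_i,\,F_i(x)+\varepsilon(x_i-c_i)\big),$$
and $\Psi:=\frac12\|\Phi\|^2$. Since $\phi_\mu(a,b)$ is 2-Lipschitzian in $b$ and 1-Lipschitzian in $\mu$,
$$\|\Phi_{\varepsilon,c,\mu}(x)-\Phi(x)\|\le2\varepsilon\|x-c\|+\sqrt n\,\mu.\tag{1}$$
For $\mu>0$ the map $\Phi_{\varepsilon,c,\mu}$ is continuously differentiable, and
$$\Phi_{\varepsilon,c,\mu}'(x)=-\big(D_a+D_b(F'(x)+\varepsilon I)\big).\tag{2}$$
Here $-D_a$ and $-D_b$ are the diagonal matrices of partial derivatives of $\phi_\mu$. Both $D_a$ and $D_b$ are positive definite, and $D_a+D_b\ge(2-\sqrt2)I\geq\frac12I$.

We denote by $\partial_B\Phi(x)$ the set of limits of Jacobians of $\Phi$ along sequences tending to $x$. Parts (a)–(c) below, and the definition of semismoothness, can be found in [3,5]. Part (d) is proved in [4] for $\mu=0$; it extends to $\mu>0$ because $|\phi_\mu-\phi_0|\le\mu$.

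**Proposition 3.**

(a) $|\min\{a,b\}|\le2|\phi_0(a,b)|$, *and $S$ is the zero set of $\Phi$.*

(b) *$\Phi$ is semismooth, and strongly semismooth if $F'$ is locally Lipschitzian.*

(c) *$\Psi$ is continuously differentiable, with $\nabla\Psi(x)=H^{\mathrm T}\Phi(x)$ for all $H\in\partial_B\Phi(x)$. If $F$ is a $P_0$-function, all stationary points of $\Psi$ lie in $S$.*

(d) *If $F$ is a $P_0$-function and $\varepsilon>0$, then $\|\Phi_{\varepsilon,c,\mu}\|$ has bounded level sets.*

### 2.3. Newton steps and linesearches

A solution $x^*$ is *BD-regular* if $\partial_B\Phi(x^*)$ contains no singular matrix. By Proposition 3(b), the local theory of Qi [17] applies to $\Phi$.

**Theorem 4.** *A BD-regular solution $x^*$ is isolated. For $x$ near $x^*$ the matrices $H\in\partial_B\Phi(x)$ have uniformly bounded inverses, and $\|x-H^{-1}\Phi(x)-x^*\|=o(\|x-x^*\|)$. The right-hand side is $O(\|x-x^*\|^2)$ if $F'$ is locally Lipschitzian.*

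We also use a standard property of the Armijo rule.

**Lemma 5.** *Let $f$ be continuously differentiable near $\bar x$, let $x^k\to\bar x$, and let $\{d^k\}$ be bounded with $\nabla f(x^k)^{\mathrm T}d^k<0$. Fix $\beta\in(0,1)$ and $R\in(0,\infty]$. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with*
$$t\|d^k\|\le R,\qquad f(x^k+td^k)\le f(x^k)+\beta t\nabla f(x^k)^{\mathrm T}d^k.$$
*If $f(x^k)-f(x^k+t_kd^k)\to0$, then $\nabla f(x^k)^{\mathrm T}d^k\to0$.*

**Proof.** Suppose $\nabla f(x^k)^{\mathrm T}d^k\le-\sigma<0$ along a subsequence. By continuity of $\nabla f$ there is $\bar t\in(0,1]$ such that both tests hold for all $t\le\bar t$ and all large $k$ in the subsequence. The decrease of $f$ is then at least $\beta\sigma\bar t/2$, a contradiction. □

## 3. The algorithm

The auxiliary procedure works in *stages* $j=1,2,\dots$. It stores a point $z$ and a stack $(a^0,\dots,a^m)$ of centres. Initially $j=1$, $m=0$ and $z=a^0=x^0$. During stage $j$ we write $c^j$ for the top entry $a^m$ and put
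$$\varepsilon_j:=2^{-j},\qquad\mu_j:=\varepsilon_j/j,\qquad\Theta_j:=\Phi_{\varepsilon_j,c^j,\mu_j}.$$

**Auxiliary step.**

*Case 1:* $\|\Theta_j(z)\|\le\mu_j$ (the step *closes* stage $j$). Set $y^j=z$. Let $\delta=j$ if $m=0$, and $\delta=2^{-m}$ otherwise. If $\|y^j-a^m\|\le\delta$, put $y^j$ on top of the stack. If not, and $m\ge1$, remove $a^m$ from the stack. Increase $j$ by one.

*Case 2:* $\|\Theta_j(z)\|>\mu_j$. If $\Theta_j'(z)$ is singular, do nothing. Otherwise solve $\Theta_j'(z)h=-\Theta_j(z)$, find the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
$$t\|h\|\le\sqrt{\varepsilon_j},\qquad\|\Theta_j(z+th)\|\le(1-t/2)\|\Theta_j(z)\|,\tag{3}$$
and replace $z$ by $z+th$.

We call an auxiliary step *regular* if it computes a direction $h$ and $\|h\|\le\varepsilon_j^{-2}\|\Theta_j(z)\|$, where $z$ is the point before the update.

**Global algorithm.**

*Data:* $x^0\in\mathbb R^n$, $\rho>0$, $p>2$, $\beta\in(0,\frac12)$. Set $k=0$.

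*Step 1 (termination).* Stop if $\nabla\Psi(x^k)=0$.

*Step 2 (direction).* Let $\Delta_k=(\|\Phi(x^k)\|^2/\rho)^{1/p}$. Choose $H^k\in\partial_B\Phi(x^k)$ and compute a *Newton direction* $d^k$ from $H^kd=-\Phi(x^k)$. If there is none, or if $\|d^k\|>\Delta_k$, use instead the *gradient direction*
$$d^k=-\min\{1,\Delta_k/\|\nabla\Psi(x^k)\|\}\,\nabla\Psi(x^k).$$

*Step 3 (linesearch).* Set $\hat x^k=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
$$\Psi(x^k+td^k)\le\Psi(x^k)+\beta t\nabla\Psi(x^k)^{\mathrm T}d^k.\tag{4}$$

*Step 4 (update).* If $\|\Phi(\hat x^k)\|\le\frac12\|\Phi(x^k)\|$, set $x^{k+1}=\hat x^k$ (a *fast* iteration). Otherwise perform one auxiliary step, and then:

- if it closes stage $j$ and $\|\Phi(y^j)\|\le\frac12\|\Phi(x^k)\|$, set $x^{k+1}=y^j$ (a *jump*);
- if it is regular and $d^k$ is a gradient direction, set $x^{k+1}=x^k$ (a *null* iteration);
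- in all other cases set $x^{k+1}=\hat x^k$ (an *ordinary* iteration).

Increase $k$ by one and return to Step 1.

A Newton direction satisfies $\nabla\Psi(x^k)^{\mathrm T}d^k=-\|\Phi(x^k)\|^2$, so the test $\|d^k\|\le\Delta_k$ is the descent test of [3]. Thus Steps 1–3 are those of [3], except that long gradient directions are shortened. Accepting a step because it reduces the residual by a fixed factor is a familiar safeguard; see [9].

Three facts follow from the construction. First, $\|\Phi(x^k)\|$ is nonincreasing, and $\|x^{k+1}-x^k\|\le\Delta_k$ except at jumps. Second, if iteration $k$ closes stage $j$, then
$$\text{either }x^{k+1}=y^j\quad\text{or}\quad\|\Phi(x^k)\|<2\|\Phi(y^j)\|,\tag{5}$$
where the second alternative holds whenever there is no jump. Third, $\|c^j-x^0\|\le j$, so by (1)
$$\Theta_j\to\Phi\quad\text{uniformly on bounded sets as }j\to\infty.\tag{6}$$

The new convergence statements use the following hypothesis.

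**Assumption A.** The set $S$ is nonempty and one of the following holds:

(A1) $K(F'(x))$ is bounded on $\mathbb R^n$;

(A2) $F$ is a $P_0$-function, $S$ is bounded, and $K(F'(x))$ is bounded on a neighbourhood of $S$.

In both cases $F$ is a $P_0$-function. If the algorithm stops, it has found a stationary point of $\Psi$, which for a $P_0$-function is a solution. We therefore assume from now on that it does not stop.

**Theorem 6.** *For every starting point the following statements hold.*

(a) *Every accumulation point of $\{x^k\}$ is stationary for $\Psi$.*

(b) *If an accumulation point $x^*$ is an isolated solution, then $x^k\to x^*$.*

(c) *If an accumulation point $x^*$ is a BD-regular solution, then eventually every iteration is fast and takes a full Newton step. The convergence to $x^*$ is Q-superlinear, and Q-quadratic if $F'$ is locally Lipschitzian.*

(d) *If $F$ is a $P_0$-function and $S$ is nonempty and bounded, then $\operatorname{dist}(x^k,S)\to0$.*

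(e) *Under Assumption A, the whole sequence $\{x^k\}$ converges to a solution.*

(f) *If Assumption A holds and $F'$ is locally Lipschitzian, then*
$$\|\Phi(x^k)\|=O\Big(\Big(\frac{\log\log k}{k}\Big)^{1/\theta}\Big)$$
*with $\theta=2$. One may take $\theta=1$ if, in addition, there is a $\kappa$ such that $F'(x)$ is a $P_*(\kappa)$-matrix for all $x$ in a neighbourhood of $S$. The implied constant depends on $F$, $x^0$ and the parameters.*

Points (a)–(c) are the conclusions of [3, Theorem 11], and (d) is the known guarantee of regularization methods. The new statements are (e) and (f).

## 4. Regularity conditions

This section gives sufficient conditions for Assumption A.

**Proposition 7.**

(a) *If $M$ is a $P_*(\kappa)$-matrix, then $K(M)\le1+4\kappa$.*

(b) *If $M_{ii}\ge\sum_{l\ne i}|M_{il}|$ for all $i$, then $K(M)=K(M^{\mathrm T})\le\sqrt n$.*

**Proof.** Let $D\ge\varepsilon I$ be diagonal and $(M+D)z=r$.

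(a) We have $z_i(Mz)_i\le z_ir_i$ for all $i$, so $z^{\mathrm T}Mz\ge-4\kappa\|z\|\|r\|$. Hence
$$\varepsilon\|z\|^2\le z^{\mathrm T}r-z^{\mathrm T}Mz\le(1+4\kappa)\|z\|\|r\|.$$

(b) At an index with $|z_i|=\|z\|_\infty$ we have $|r_i|\ge\varepsilon\|z\|_\infty\ge\varepsilon\|z\|/\sqrt n$. Transposition does not change $K$. □

**Corollary 8.** *Let $S\ne\emptyset$ and let all Jacobians of $F$ be $P_*(\kappa)$-matrices with a common $\kappa$. Then $\{x^k\}$ converges to a solution. If $F'$ is locally Lipschitzian, then $\|\Phi(x^k)\|=O(\log\log k/k)$.*

This follows from Proposition 7(a) and Theorem 6(e),(f). Monotone functions correspond to $\kappa=0$. The $P_*(\kappa)$-functions of [24] satisfy the inequality of Definition 1 with $x-y$ and $F(x)-F(y)$ in place of $z$ and $Mz$. Letting $y\to x$ shows that the continuously differentiable ones are covered.

Condition (A1) is strictly weaker than the $P_*(\kappa)$ condition. The matrix $\left(\begin{smallmatrix}0&0\\1&1\end{smallmatrix}\right)$ satisfies Proposition 7(b), but $z=(-2,1)^{\mathrm T}$ shows that it is in no class $P_*(\kappa)$. For bounded Jacobians of type (b), convergent iterates can also be obtained from the theory of nonexpansive maps [7].

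As an illustration of Corollary 8, take
$$F(x)=\psi\big(g(x_1)+x_2-x_3-1\big)\,(1,1,-1)^{\mathrm T}.$$
Here $\psi$ and $g$ are smooth, $\psi$ is nondecreasing and vanishes only at $0$, $g(0)=0$, and $1\le g'\le2$. The products $\tau_i=z_i(F'(x)z)_i$ satisfy
$$g'\tau_1+\tau_2+\tau_3=\psi'\,(g'z_1+z_2-z_3)^2\ge0,$$
so $\kappa=\frac14$ is admissible. The set $S=\{x\ge0: g(x_1)+x_2-x_3=1\}$ is unbounded and has no isolated point and no least element. There is no strictly feasible point. Unless $g$ is linear on $[0,\infty)$, the set $S$ is nonconvex, so $F$ is not pseudomonotone. If all derivatives of $\psi$ vanish at $0$, no Hölder error bound holds either.

## 5. Nonsingularity and stability estimates

In Lemmas 9–11, $F$ is a $P_0$-function, $0<\varepsilon\le1$, $\mu>0$, and $\Theta=\Phi_{\varepsilon,c,\mu}$.

**Lemma 9.** *The map $\Theta$ is injective and all its Jacobians are nonsingular. If $\|F'(x)\|\le L$ and $K(F'(x))\le K$, where $K\ge1$, then*
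$$\|\Theta'(x)^{-1}D_b\|\le K/\varepsilon,\qquad\|\Theta'(x)^{-1}\|\le\Lambda/\varepsilon,\qquad\Lambda:=2K(L+2).$$

**Proof.** Let $x\ne y$ and take the index $i$ from Definition 1. Between $y$ and $x$, both arguments of $\phi_\mu$ in the $i$th component change strictly and in the same direction. Since $\phi_\mu$ is strictly decreasing in each argument, $\Theta(x)_i\ne\Theta(y)_i$.

Put $N=F'(x)+\varepsilon I$. By (2), $-\Theta'(x)=D_b(N+D_b^{-1}D_a)$, which gives nonsingularity and the first bound. The second bound follows from $\|N-I\|\le L+1$ and the identity
$$(D_a+D_bN)^{-1}=\big[I-(D_a+D_bN)^{-1}D_b(N-I)\big](D_a+D_b)^{-1}.\qquad\square$$

The next lemma says that a centre close to a solution keeps the regularized solutions close to it, uniformly in $\varepsilon$.

**Lemma 10.** *Let $\bar x\in S$, and suppose that the bounds $L$ and $K$ of Lemma 9 hold on $B(\bar x,R)$. If $y\in\mathbb R^n$ satisfies*
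$$\omega:=K\|c-\bar x\|+\frac\Lambda\varepsilon\big(\|\Theta(y)\|+\sqrt n\,\mu\big)<R,$$
*then $\|y-\bar x\|\le\omega$.*

**Proof.** Let $e^0=\Phi_{\varepsilon,\bar x,\mu}(\bar x)$ and $e^1=\Theta(y)$. By (1), $\|e^0\|\le\sqrt n\mu$. For $s\in[0,1]$ consider the equation
$$\Phi_{\varepsilon,\,\bar x+s(c-\bar x),\,\mu}(x)=(1-s)e^0+se^1.$$
By Lemma 9 and the implicit function theorem, it has a continuously differentiable branch of solutions $x(s)$ with $x(0)=\bar x$. If $J$ denotes the Jacobian with respect to $x$, then
$$J\dot x=e^1-e^0-\varepsilon D_b(c-\bar x).$$
So $\|\dot x\|\le\omega$ as long as $x(s)\in B(\bar x,R)$. Since $\omega<R$, the branch stays in $B(\bar x,\omega)$ and extends to $s=1$. Injectivity of $\Theta$ gives $x(1)=y$. □

For bounded solution sets we use a degree argument in the manner of Ravindran and Gowda [18]. The properties of the degree needed here are in [5, Section 2.1].

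**Lemma 11.** *Let $S\neq\emptyset$ be contained in a bounded open set $U$, and let $\sigma=\min_{\partial U}\|\Phi\|>0$. If*
$$\max_{\overline U}\|\Theta-\Phi\|+\|\Theta(y)\|<\sigma,\tag{7}$$
*then $y\in U$. In particular, $\|\Phi(y)\|<\sigma$ implies $y\in U$.*

**Proof.** Under (7), the continuous injective map $T=\Theta-\Theta(y)$ differs from $\Phi$ by less than $\sigma$ on $\partial U$. Hence $\deg(T,U,0)=\deg(\Phi,U,0)$.

By (1), condition (7) holds for small $\varepsilon$ and $\mu$ whenever $\|\Phi(y)\|<\sigma$. Apply this first to some $y\in S$. An injective map with a zero in $U$ has degree $\pm1$, so $\deg(\Phi,U,0)\ne0$. Consequently, whenever (7) holds, $T$ has a zero in $U$, and this zero must be $y$. □

The last lemma bounds the error of a damped Newton step in one component. The term $-2hg$ in (8) is what allows us to exploit the $P_*(\kappa)$ property.

**Lemma 12.** *Let $\mu>0$, $r=\sqrt{a^2+b^2+\mu^2}$ and $\phi=\phi_\mu(a,b)$. Let $h,g\in\mathbb R$ satisfy $(1-a/r)h+(1-b/r)g=\phi$. Then there is $w\in[0,\sqrt{h^2+g^2}\,]$ with*
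$$w^2=2\phi(h+g)-2hg-\phi^2,\tag{8}$$
*and for all $t\in[0,1]$ with $tw\le\mu/2$,*
$$\phi_\mu(a+th,b+tg)^2\le(1-t)^2\phi^2+7t^2w^2.$$

**Proof.** Put $\eta=(ah+bg)/r=h+g-\phi$. The right-hand side of (8) equals $h^2+g^2-\eta^2$. The Cauchy–Schwarz inequality gives $\eta^2\le(1-\mu^2/r^2)(h^2+g^2)$. So $w$ exists and
$$w^2\ge\frac{\mu^2}{r^2}(h^2+g^2)\ge\frac{\mu^2}{r^2}\eta^2.$$
Thus $tw\le\mu/2$ implies $r+t\eta\ge r/2$. Moreover,
$$(a+th)^2+(b+tg)^2+\mu^2=(r+t\eta)^2+t^2w^2.$$
It follows that $\phi_\mu(a+th,b+tg)=(1-t)\phi+E$, where
$$0\le E=\sqrt{(r+t\eta)^2+t^2w^2}-(r+t\eta)\le\min\{tw,\ t^2w^2/r\}.$$
Square this identity and use $|\phi|\le3r$. □

## 6. Convergence of the algorithm

The auxiliary procedure does not depend on $x^1,x^2,\dots$. We may therefore regard it as running forever, with the algorithm executing all or an initial part of its steps.

**Lemma 13.** *Infinitely many auxiliary steps are not regular. If $F$ is a $P_0$-function, every stage is closed after finitely many steps.*

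**Proof.** If either assertion fails, some stage $j$ ends in an infinite run of steps that satisfy (3). We claim that the points $z$ and the directions $h$ of this run are bounded. If the steps are regular, then $\|h\|\le\varepsilon_j^{-2}\|\Theta_j(z)\|$ is bounded and
$$t\|h\|\le2\varepsilon_j^{-2}\big(\|\Theta_j(z)\|-\|\Theta_j(z+th)\|\big)$$
is summable. If $F$ is a $P_0$-function, the claim follows from Proposition 3(d) and Lemma 9.

Now apply Lemma 5 to $f=\|\Theta_j\|$, with $\beta=\frac12$, along a convergent subsequence. This function is continuously differentiable near the limit, where it is at least $\mu_j$. We obtain $\nabla f(z)^{\mathrm T}h=-\|\Theta_j(z)\|\to0$, which contradicts $\|\Theta_j(z)\|>\mu_j$. □

**Proof of point (a) of Theorem 6.** If $\Phi(x^k)\to0$, all accumulation points are solutions. Otherwise $\|\Phi(x^k)\|$ and $\Delta_k$ are bounded away from zero, and there are only finitely many fast iterations and jumps. By Lemma 13 infinitely many iterations are ordinary.

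Null iterations do not move the iterate, so every accumulation point is a limit of $x^k$ along ordinary iterations. Along these, Lemma 5 gives $\nabla\Psi(x^k)^{\mathrm T}d^k\to0$. The assertion follows from
$$-\nabla\Psi(x^k)^{\mathrm T}d^k\ge\min\{\|\Phi(x^k)\|^2,\ \|\nabla\Psi(x^k)\|^2,\ \Delta_k\|\nabla\Psi(x^k)\|\}.\qquad\square$$

**Proof of point (b).** Here $\Phi(x^k)\to0$ and $\Delta_k\to0$. Take any $r>0$ with $S\cap B(x^*,2r)=\{x^*\}$. Put
$$V=\{x:\|x-x^*\|<r\},\qquad W=B(x^*,2r)\setminus V,\qquad\sigma=\min_W\|\Phi\|>0.$$
Suppose that $x^k\notin V$ infinitely often. Then the sequence enters and leaves $V$ infinitely often. For large $k$ we have $x^k\notin W$ and $\Delta_k<r$, so it can do so only by jumps. Hence infinitely many $y^j$ lie in $V$, and infinitely many do not.

By (6), for all large $j$ we have $\|\Theta_j-\Phi\|\le\sigma/5$ on $B(x^*,2r)$, as well as $\mu_j\le\sigma/5$ and $\sqrt{\varepsilon_j}<r$. If $y^j\in V$ for such a $j$, then $\|\Theta_{j+1}(y^j)\|\le3\sigma/5$, while $\|\Theta_{j+1}\|\ge4\sigma/5$ on $W$. By (3), the points of stage $j+1$ can neither land in $W$ nor step across it. So $y^{j+1}\in V$, and by induction all later $y^i$ lie in $V$. This is a contradiction. Since $r$ can be arbitrarily small, $x^k\to x^*$. □

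**Proof of point (c).** By Theorem 4 and point (b), $x^k\to x^*$. For large $k$ the Newton direction exists and has norm $O(\|\Phi(x^k)\|)$. This is less than $\Delta_k$ because $2/p<1$, so the direction is used. Theorem 4 also gives $\|x^k-x^*\|=O(\|d^k\|)$, and therefore
$$\|\Phi(x^k+d^k)\|=O(\|x^k+d^k-x^*\|)=o(\|x^k-x^*\|)=o(\|\Phi(x^k)\|).$$
Hence (4) eventually holds with $t=1$, and the iteration is fast. The rates follow from Theorem 4. □

**Proof of point (d).** By Lemma 13 all the points $y^j$ exist. By (6) and Lemma 11 they are bounded, and then $\Phi(y^j)\to0$ by (6). Either infinitely many iterations are fast, or the algorithm closes every stage. In both cases $\Phi(x^k)\to0$, in the second by (5). By Lemma 11, $x^k$ eventually lies in any given bounded open set containing $S$. □

The next lemma is the core of the analysis.

**Lemma 14.** *Under Assumption A there is $\bar x\in S$ such that $c^j\to\bar x$, $y^j\to\bar x$ and $\|\Phi(y^j)\|=o(\varepsilon_j)$. Moreover, uniformly over the points $z$ of stage $j$,*
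$$z\to\bar x\quad\text{and}\quad\|\Theta_j(z)\|=o(\varepsilon_j)\qquad(j\to\infty).\tag{9}$$

**Proof.** All stages are closed by Lemma 13. We first record two properties.

(i) *If $c^j=c$ for all $j$ in an infinite set $J$, then $\{y^j\}_{j\in J}$ is bounded and its accumulation points lie in $S$.*

Under (A2), boundedness was shown in the proof of point (d). Under (A1), fix $x^*\in S$ and apply Lemma 10 with $R=K\|c-x^*\|+1$. This is possible for large $j\in J$ because $\omega\le K\|c-x^*\|+\Lambda(1+\sqrt n)/j$. The statement on accumulation points follows from (6).

(ii) *For each $x^*\in S$ there are $C,\delta_0>0$ such that, for all $j$ and all $z\in\mathbb R^n$,*
$$\omega_j(z):=\|c^j-x^*\|+\frac{\|\Theta_j(z)\|}{\varepsilon_j}+\frac1j\le\delta_0\quad\Longrightarrow\quad\|z-x^*\|\le C\omega_j(z).$$

This is Lemma 10 on a small ball around $x^*$.

Call an entry of the stack *permanent* if it is never removed. We claim that every position $m$ eventually holds a permanent entry $\bar a^m$. This is clear for $m=0$. Suppose that it holds for $m$ but not for $m+1$.

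Then position $m$ is the top of the stack, and $c^j=\bar a^m$, for infinitely many $j$. By (i), $y^j$ tends to some $x^*\in S$ along a subsequence of these stages. For large $j$ in the subsequence, $y^j$ is placed at position $m+1$. For $m\ge1$ this is because $\bar a^m$ would otherwise be removed. For $m=0$ it is because $\|y^j-x^0\|\le j$.

Choose such a $j$ so large that, with the constants of (ii) for $x^*$,
$$\tau:=\|y^j-x^*\|+2/j\le\min\{\delta_0,\ 2^{-m-1}/(C+1)\}.$$
At every later stage $i$ at which this entry is on top, we have $\omega_i(y^i)\le\tau$. Hence
$$\|y^i-y^j\|\le(C+1)\tau\le2^{-m-1},$$
and the entry is not removed. So it is permanent. This contradiction proves the claim.

For $m\ge1$ we have $\|\bar a^{m+1}-\bar a^m\|\le2^{-m}$, so $\{\bar a^m\}$ converges to some $\bar x$. These points form a subsequence of $\{y^j\}$, so $\bar x\in S$ by (6). Once $\bar a^m$ is in place, with $m\geq 1$, all later centres lie within $2^{1-m}$ of it. Thus $c^j\to\bar x$, and (ii) gives $y^j\to\bar x$. By (1),
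$$\|\Phi(y^j)\|\le(1+\sqrt n)\mu_j+2\varepsilon_j\|y^j-c^j\|=o(\varepsilon_j).$$
Finally, every point $z$ of stage $j\ge2$ satisfies
$$\|\Theta_j(z)\|\le\|\Theta_j(y^{j-1})\|\le\|\Phi(y^{j-1})\|+2\varepsilon_j\|y^{j-1}-c^j\|+\sqrt n\mu_j=o(\varepsilon_j).$$
One more application of (ii) completes the proof of (9). □

For the rest of this section fix a ball around $\bar x$ and the corresponding constants $K$, $L$, $\Lambda$ of Lemma 9. By (9), in all late stages
$$\|\Theta_j(z)\|\le\varepsilon_j,\qquad\|h\|\le\Lambda\|\Theta_j(z)\|/\varepsilon_j\to0.\tag{10}$$
In particular, every late auxiliary step either is regular or closes a stage.

**Proof of point (e).** As in point (d), $\Phi(x^k)\to0$. We show that the steps other than jumps have finite total length. Null iterations contribute nothing, which leaves three types.

*Fast iterations.* These have length at most $\Delta_k$ and satisfy $\Delta_{k+1}\le4^{-1/p}\Delta_k$. Their lengths are therefore summable.

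*Ordinary iterations with a Newton direction.* By (4),
$$\Delta_{k+1}\le(1-2\beta t_k)^{1/p}\Delta_k\le(1-2\beta t_k/p)\Delta_k.$$
The length is at most $t_k\Delta_k\le\frac p{2\beta}(\Delta_k-\Delta_{k+1})$, which is summable.

*Ordinary iterations with a gradient direction.* These require an auxiliary step that is not regular. With finitely many exceptions, that step closes some stage $j$. By (5) and Lemma 14 the length is then $O(\varepsilon_j^{2/p})$. Each $j$ occurs at most once, so these lengths are summable too.

If there are finitely many jumps, $\{x^k\}$ is therefore a Cauchy sequence. If there are infinitely many, their targets $y^j$ tend to $\bar x$ and the distance travelled between consecutive jumps tends to zero, so $x^k\to\bar x$. In both cases the limit is a zero of $\Phi$. □

**Proof of point (f).** Consider a step of Case 2 in a late stage $j$. Write $\varepsilon=\varepsilon_j$, $\Theta=\Theta_j(z)$ and $g=(F'(z)+\varepsilon I)h$. By (2), $D_ah+D_bg=\Theta$. So Lemma 12 applies to each component and yields a vector $w$. We claim that
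$$\|w\|^2\le C_1\varepsilon^{-\theta}\|\Theta\|^2\tag{11}$$
for a constant $C_1\ge1$.

For $\theta=2$ this follows from $\|w\|^2\le\|h\|^2+\|g\|^2$ and (10). In the $P_*(\kappa)$ case put $q_i=|\Theta_i|\,|h_i+g_i|$. Since $w_i^2\ge0$, (8) gives
$$h_i(F'(z)h)_i\le h_ig_i\le q_i.$$
Hence $h^{\mathrm T}g\ge h^{\mathrm T}F'(z)h\ge-4\kappa\sum_iq_i$. Summing (8) over $i$, we get
$$\|w\|^2\le(2+8\kappa)\sum_iq_i\le(2+8\kappa)(L+2)\|\Theta\|\|h\|.$$
Together with (10), this proves (11) with $\theta=1$.

Let $L_1$ be a Lipschitz constant of $F'$ near $\bar x$. Put $C_2=7C_1+L_1\Lambda^2$ and $\bar t=\varepsilon^\theta/(2C_2)$. For $0<t\le\bar t$ and large $j$, (10) and (11) give
$$t\|h\|\le\sqrt\varepsilon,\qquad t\|w\|\le\tfrac12\varepsilon^{3/2}\le\tfrac12\mu_j.$$
Replacing $F(z+th)$ by its linearization changes $\Theta_j(z+th)$ by at most $L_1t^2\|h\|^2\le L_1\Lambda^2t^2\|\Theta\|/\varepsilon$. Using Lemma 12 and $t\le\frac12$, we obtain
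$$\begin{aligned}\|\Theta_j(z+th)\|&\le\Big(\sqrt{(1-t)^2+7C_1t^2\varepsilon^{-\theta}}+L_1\Lambda^2t^2\varepsilon^{-1}\Big)\|\Theta\|\\&\le(1-t+C_2t^2\varepsilon^{-\theta})\|\Theta\|\le(1-t/2)\|\Theta\|.\end{aligned}$$
So the stepsize accepted in (3) is at least $\bar t/2$. Stage $j$ reduces $\|\Theta_j\|$ from at most $\varepsilon_j$ to $\varepsilon_j/j$, and hence takes $O(2^{\theta j}\log j)$ steps. The first $j+1$ stages together take at most $C_32^{\theta j}\log(j+2)$ steps, for some constant $C_3$.

Now let $k$ be large. If at least half of the first $k$ iterations are fast, then $\|\Phi(x^k)\|\le2^{-k/2}\|\Phi(x^0)\|$. Otherwise at least $k/2$ auxiliary steps have been made. If $j$ stages have been closed by then, we have
$$k/2\le C_32^{\theta j}\log(j+2).$$
In particular $j$ is large, and (5) and Lemma 14 give $\|\Phi(x^k)\|\le2\|\Phi(y^j)\|\le2^{-j}$. If $j>\log_2k$, this is at most $1/k$. If not, then $2^{-\theta j}\le2C_3\log(2+\log_2k)/k$. □

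**Remark 15.** Counting evaluations of $F$ and $F'$ instead of iterations costs only a logarithmic factor in (f). The gradient of $\phi_0^2$ is Lipschitzian, being positively homogeneous and smooth away from the origin. So $\nabla\Psi$ is Lipschitzian on a ball containing all trial points of Step 3. Hence (4) holds once $t$ is below a constant times $|\nabla\Psi(x^k)^{\mathrm T}d^k|/\|d^k\|^2$, and this quotient is at least $\min\{1,\|\Phi(x^k)\|^2/\Delta_0^2\}$. While $\|\Phi(x^k)\|>\delta$, the stage index is $O(\log(1/\delta))$, so both linesearches use $O(\log(1/\delta))$ trials. After $l$ evaluations the residual is therefore $O(l^{-\gamma})$ for every $\gamma<1/\theta$.

## 7. Sharpness of the regularity condition

We now show that the factor $\varepsilon^{-1}$ allowed by (A2) cannot be replaced by a larger power. By a *deterministic method* we mean any rule that evaluates $F$ and $F'$ at successive points, each determined by the values obtained so far. After $l$ evaluations it reports an approximation $\xi^l$, also determined by these values.

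**Theorem 16.** *Let $0<\nu\le\frac12$, $\gamma>0$ and $n>2+1/(\gamma\nu)$. For every deterministic method there is a $P_0$-function $F:\mathbb R^n\to\mathbb R^n$ with the following properties.*

(a) *$F'$ is locally Lipschitzian, and $S$ is nonempty and bounded.*

(b) *On each bounded set there is a constant $C$ such that $\|(F'(x)+D)^{-1}\|\le C\varepsilon^{-1-\nu}$ for all $\varepsilon\in(0,1]$ and all diagonal $D\ge\varepsilon I$.*

(c) *Either $\{\xi^l\}$ does not converge, or $\|\Phi(\xi^l)\|$ is not $O(l^{-\gamma})$.*

**Proof.** We construct $F$ while the method runs, following the resisting oracle technique of [15]. List the points as $q^1,q^2,\dots$, where $q^{2l-1}$ is the $l$th evaluation point and $q^{2l}=\xi^l$. Write $x=(s,u,v)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$ and $e(t)=\max\{t,0\}^2$. The function will have the form
$$F(s,u,v)=\Big(f(s),\ \ \sum_{j\ge1}e\big(b_j^2-f(s)^2\big)E_j(u),\ \ e(v-1)+g(u,v)\Big).\tag{12}$$

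*The first component.* Let $I_0=[1,2]$. Set $f=-1$ to the left of $I_0$ and $f=1$ to its right. When $q^l$ is presented, let $I_l$ be the second or the fourth closed fifth of $I_{l-1}$, chosen to miss the $s$-coordinate of $q^l$. Give $f$ the values $\mp25^{-l}$ at the left and right endpoints of $I_l$. On each component of $I_{l-1}\setminus I_l$, interpolate by the cubic with zero end slopes.

These components have length at least $5^{-l}$, so $|f''|\le150$ on them. The limit function is nondecreasing, has a Lipschitzian derivative, and vanishes only at the common point $\bar s$ of the intervals. Also $|f|\ge25^{-l}$ outside $I_l$.

*The other components.* These are built in phases $j=1,2,\dots$, where phase $j$ handles the points $q^l$ with $T_{j-1}<l\le T_j$. Start with $T_0=0$, $\alpha_0=1$ and $Q_1=[1,2]^{n-2}$. At the beginning of phase $j$ we have a closed cube $Q_j$ with centre $u^j$ and side $2\ell_j$. We write $2Q_j$ and $3Q_j$ for its concentric dilations. Put
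$$b_j=25^{-T_{j-1}},\qquad E_j(u)_i=e(u_i-u^j_i-\ell_j)-e(u^j_i-\ell_j-u_i).$$
For $\alpha_j>0$ define
$$T_j=2\big\lceil(j/\alpha_j)^{1/\gamma}\big\rceil,\qquad N_j=\big\lfloor T_j^{1/(n-2)}\big\rfloor+1,\qquad\ell_{j+1}=\frac{\ell_j}{3N_j}.$$
Since $\nu>1/(\gamma(n-2))$, we have $\alpha_j^\nu N_j\to0$ as $\alpha_j\to0$. We can therefore fix $\alpha_j$ so that
$$T_j>T_{j-1},\qquad\alpha_j\le\min\{\alpha_{j-1},\ b_j^4\ell_j^2/2\},\qquad\alpha_j^\nu\le2^{-j}\ell_{j+1}.\tag{13}$$

Fix an integer $P\ge1/\nu$ and a smooth function $\zeta:\mathbb R^{n-2}\to[0,1]$ that vanishes on $[-2,2]^{n-2}$ and equals 1 outside $(-3,3)^{n-2}$. Put $\zeta_j(u)=\zeta((u-u^j)/\ell_j)^P$. Let $v_j=0$ for odd $j$ and $v_j=1$ for even $j$. Define
$$g_1=\alpha_1v,\qquad g_j=\zeta_jg_{j-1}+(1-\zeta_j)\,\alpha_j(v-v_j)\quad(j\ge2).$$
During phase $j$ we answer according to (12), with the series cut after its $j$th term and with $g_j$ in place of $g$.

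At the end of the phase, divide $Q_j$ into $N_j^{n-2}>T_j$ equal cubes. One of them has none of the $u$-components of $q^1,\dots,q^{T_j}$ in its interior. We take that cube as $3Q_{j+1}$. The cubes $Q_j$ shrink to a point $\bar u$.

*Smoothness and consistency.* On $3Q_j\subseteq Q_{j-1}$ we have $g_{j-1}=\alpha_{j-1}(v-v_{j-1})$. By (13) and $\nu\le\frac12$, the $C^2$-norm of $g_j-g_{j-1}$ on a bounded set is $O(\alpha_{j-1}/\ell_j^2)=O(4^{-j})$. So $g=\lim g_j$ is twice continuously differentiable. On a bounded set, the $j$th term of the series in (12), its derivative, and the Lipschitz constant of its derivative are all $O(b_j^2)$. Hence $F'$ exists and is locally Lipschitzian.

The terms added after phase $j$ vanish, together with their first derivatives, at $q^1,\dots,q^{T_j}$. For the series this is because $|f|\ge b_{j+1}$ at these points, and for $g$ it is by the choice of $3Q_{j+1}$. So all answers given agree with $F$.

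The Jacobian of $F$ is lower triangular with a nonnegative diagonal. Thus $F$ is a $P_0$-function.

*Proof of (b).* Work on a bounded set, let $C$ denote constants depending on it, and put $\lambda=\partial g/\partial v\ge0$. If $u\in3Q_j\setminus2Q_j$ for some $j\ge2$, then $\lambda\ge\alpha_{j-1}\zeta_j$, and (13) gives
$$\|\nabla_ug\|\le C\alpha_{j-1}\zeta_j^{1-\nu}/\ell_j\le C\lambda^{1-\nu}.$$
For all other $u$ we have $\nabla_ug=0$.

Now solve $(F'(x)+D)z=r$ by forward substitution. The first row gives $|z_s|\le\|r\|/\varepsilon$ and $f'(s)|z_s|\le\|r\|$. The $s$-derivative of the middle block of (12) is $f'(s)$ times a bounded vector, and its $u$-derivative is diagonal. Hence $\|z_u\|\le C\|r\|/\varepsilon$. The last row gives
$$|z_v|\le\frac{\|r\|}\varepsilon+\frac{C\lambda^{1-\nu}}{\lambda+\varepsilon}\|z_u\|\le C\varepsilon^{-1-\nu}\|r\|.$$

*Proof of (a).* We claim that
$$\|\min\{x,F(x)\}\|_\infty<\alpha_j/3\quad\Longrightarrow\quad|f(s)|<\alpha_j/3\ \text{ and }\ u\in2Q_j.\tag{14}$$
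The hypothesis gives $f(s)>-1$, so $s>1$, and therefore $|f(s)|<\alpha_j/3\le b_j/2$. It follows that $e(b_j^2-f(s)^2)\ge b_j^4/2$.

Suppose that $u_i>u_i^j+2\ell_j$ for some $i$. Then $u_i>\bar u_i\ge1$, so all terms of the series have a nonnegative $i$th component. The $j$th term contributes at least $b_j^4\ell_j^2/2\ge\alpha_j$, which contradicts the hypothesis. If $u_i<u_i^j-2\ell_j$, the same component is at most $-\alpha_j$, again a contradiction. This proves (14).

By (14), every solution has $s=\bar s$ and $u=\bar u$. Since $g(\bar u,\cdot)=0$, we obtain $S=\{\bar s\}\times\{\bar u\}\times[0,1]$.

*Proof of (c).* Suppose that $\|\Phi(\xi^l)\|=O(l^{-\gamma})$. At $l=T_j/2$ the residual is $O(\alpha_j/j)$. By Proposition 3(a), for large $j$ the point $\xi^l=q^{T_j}$ satisfies the hypothesis of (14). Its $u$-component then lies in $2Q_j$, and the last component of $F$ at this point is $e(v-1)+\alpha_j(v-v_j)$. The hypothesis of (14) now forces $v<\frac13$ for odd $j$ and $v>\frac23$ for even $j$. So $\{\xi^l\}$ does not converge. □

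A small residual alone is easy to reach for these functions. Bisection in one coordinate after another attains residual $\delta$ with $O(n\log(1/\delta))$ evaluations. The obstruction comes from requiring the approximations to converge as well.

## 8. Concluding remarks

At the price of at most one extra linear system per iteration, the method of [3] converges to a solution on all solvable problems that satisfy a uniform resolvent bound, including the nonlinear $P_*(\kappa)$ problems. Near a BD-regular solution the extra work stops, and the iteration is the original Newton iteration.

For $P_0$-functions with a locally Lipschitzian Jacobian and a nonempty bounded solution set, Theorem 6, Remark 15 and Theorem 16 identify an exact threshold among power bounds. If the resolvent grows like $\varepsilon^{-1}$ near $S$, convergent iterates and a polynomial rate with an exponent independent of $n$ are available together. Under any larger power, no deterministic method guarantees both.

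The rates in Theorem 6(f) are asymptotic, and we do not claim that their exponents are optimal. We have not tested the algorithm numerically.
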